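\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title[Recognizing composition functionals]{Recognizing composition
functionals on time scales by their finite-dimensional summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which functionals have the form
$H\left(\int_a^b f(t,u(t))\Delta t\right)$, where $f$ has $n$
components. Our functionals are defined on all bounded measurable $u$
with values in a closed set $Y\subset\R^d$, and are uniformly continuous
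in the $L^1$ norm on uniformly bounded sets. On a real interval we prove
that such a representation exists if and only if the influence of each
finite union of intervals can be summarized continuously in a space of
dimension at most $n$. The representation is global, and no
differentiability, monotonicity or symmetry is assumed. On a bounded
time scale, for convex $Y$ with more than one point, summaries of
bounded dimension force a representation by finitely many integrals
exactly when there are finitely many right-scattered points. For
Lipschitz functionals and compact convex $Y$, summaries of dimension $n$
give $n$ integrals on every bounded time scale, up to an error bounded
by a power of the maximal graininess. Corollaries and examples are
included.
\end{abstract}

\maketitle

\section{Introduction}

The calculus of variations on time scales treats continuous and discrete
extremal problems together \cite{Bohner}. Castillo, Luce\~no and
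Pedregal \cite{CLP} on the real line, and Malinowska and Torres
\cite{MT} on an arbitrary time scale, extended the Euler--Lagrange theory
to composition functionals
\begin{equation}\label{eq:comp}
\mathcal{L}[x]=H\left(\int_a^b f_1(t,x^\sigma(t),x^\Delta(t))\Delta t,
\ldots,\int_a^b f_n(t,x^\sigma(t),x^\Delta(t))\Delta t\right).
\end{equation}
These functionals are not local, but they remain tractable because any
part of a trajectory acts on the rest only through $n$ numbers. In the
examples of \cite{MT} one therefore solves a dynamic equation with
finitely many unknown constants, and then a finite system for the
constants. It is natural to ask how much larger the class of functionals
with this property is. Suppose that, for each set of times $S$, all that
a functional retains about $S$ is a point of an $n$-dimensional space.
This summary need not be additive, and summaries of different sets need
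not be related. Must the functional be a function of $n$ integrals?

We prove that on a real interval the answer is yes, globally and with
the same $n$. Two assumptions are made. The functional is uniformly
continuous in the $L^1$ norm on uniformly bounded sets, as
\eqref{eq:comp} is when its data are continuous. It is also defined on
all bounded measurable functions $u$ with values in a given closed set.
For $u=(x^\sigma,x^\Delta)$ this means that state and velocity are
independent arguments, as in the cost of an optimal control problem.
Equivalently, one may work with piecewise smooth trajectories that are
allowed to jump. On continuous trajectories alone the statement is false
(Example~\ref{ex:max}).

The closest earlier results concern $n=1$. Debreu \cite{Debreu} and
Gorman \cite{Gorman} showed that separability with respect to groups of
variables leads to an additive representation; for a continuum of
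variables see \cite{Vind,WZ}. These arguments rest on an order relation,
which is not available for vector summaries. Leontief \cite{Leontief}
and Abelson \cite{Abelson} gave local differential conditions under
which one fixed group of variables of a smooth function has a summary of
given dimension. Integral representation theorems such as those of
\cite{BDM} assume additivity from the outset. The number of sums needed
to write a symmetric function of finitely many variables is studied in
\cite{Pasteczka,Wagstaff}. A result of similar spirit, with bits in
place of dimension, says that turnstile streaming algorithms can be
replaced by linear sketches \cite{LNW}. We know of no earlier theorem
that obtains $n$ integrals from continuous summaries of dimension
$n\ge2$.

Section~\ref{sec:prm} collects notation and three classical tools.
Summaries are defined in Section~\ref{sec:sum}, where we apply Lebesgue's
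covering theorem to the summary of a random set of times
(Lemma~\ref{lem:key}). Section~\ref{sec:exact} contains the
characterization on a real interval (Theorem~\ref{thm:main}), which is
then applied to trajectories with jumps (Corollary~\ref{cor:broken}) and
to isoperimetric problems (Corollary~\ref{cor:exist}). There we also
show, for convex sets of values with more than one point, that summaries
of bounded dimension force finitely many integrals exactly when the
number of right-scattered points is finite (Theorem~\ref{thm:scattered}).
In Section~\ref{sec:approx} we prove, for Lipschitz functionals and
compact convex sets of values, that $n$ integrals suffice on any time
scale up to an explicit error (Theorem~\ref{thm:approx}). We do not claim
that the exponent in this error is optimal.

\section{Preliminaries}\label{sec:prm}

For the calculus on time scales and the Lebesgue delta integral we refer
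to \cite{BP}. Let $\T$ be a time scale with forward jump $\sigma$ and
graininess $\mu(t)=\sigma(t)-t$. After an affine change of time we have
$a=0$, $b=1$ and $0,1\in\T$. Put
\[
\Omega=[0,1)\cap\T,\qquad h=\sup_{t\in\Omega}\mu(t).
\]
A \emph{cell} is a set $[c,c')\cap\T$ with $0\le c<c'\le1$ in $\T$. An
\emph{elementary set} is a finite union of cells. The delta measure of a
set $A$ is written $|A|$. A cell has measure $c'-c$, and a point $t$ has
measure $\mu(t)$.

\begin{example}
One has $h=0$ exactly when $\Omega$ is the real interval $[0,1)$. For
$\T=\frac1N\mathbb{Z}$ one has $h=1/N$, and every subset of $\Omega$ is
elementary.
\end{example}

Fix finite partitions $P_1,P_2,\ldots$ of $\Omega$ into cells, each
refining the previous one. We require that their division points, taken
together, be dense in $[0,1]\cap\T$ and include the ends of all gaps. The
largest measure $\kappa_k$ of a cell of $P_k$ then tends to $h$. A
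\emph{step function} is a function constant on the cells of some $P_k$.

Throughout, $Y\subset\R^d$ is closed, and \emph{$Y$ is convex if $h>0$}.
We translate $Y$ so that $0\in Y$. For $R\in\mathbb{N}$ let
$Y_R=\{y\in Y:|y|\le R\}$, and let $X_R$ be the set of measurable
$u:\Omega\to Y_R$, identified almost everywhere, with the distance
\[
\|u-u'\|_1=\int_\Omega|u(t)-u'(t)|\Delta t .
\]
Step functions are dense in $X_R$. The elements of $X=\bigcup_RX_R$ are
called \emph{processes}.

\begin{definition}
A \emph{criterion} is a functional $J:X\to\R$ that is uniformly
continuous on every $X_R$.
\end{definition}

Each $u\in X_R$ is joined to $0$ by a bounded number of short steps:
scale $u$ if $Y$ is convex, and truncate it in time if $h=0$. Hence a
criterion is bounded on $X_R$, and has there a concave nondecreasing
modulus of continuity $\omega_R$.

A \emph{mixed process} is a step function $t\mapsto\nu_t$ whose values
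are finitely supported probability measures on $Y$. Mixed processes form
a convex set $K$; those supported in $Y_R$ form $K_R$. A step function
$u\in X$ defines the mixed process $[u]$ made of the Dirac masses at
$u(t)$. Let $W(\nu,\nu')$ be the integral over $\Omega$ of the minimum of
$\E|y-y'|$ over all couplings of $\nu_t$ and $\nu'_t$. This distance is
jointly convex, and is at most $2R$ on $K_R$.

Suppose that $\nu$ is constant on the cells of $P_k$. A
\emph{$P_k$-sample} of $\nu$ is a random step function $U$ whose values
on these cells are independent and distributed according to $\nu$. Set
\[
\Phi_k^J(\nu)=\E J(U).
\]
This is a version of Owen's multilinear extension \cite{Owen}. If $J$ is
a criterion, coupling the samples cell by cell and using Jensen's
inequality gives
\begin{equation}\label{eq:mod}
|\Phi^J_k(\nu)-\Phi^J_k(\nu')|\le\omega_R(W(\nu,\nu')),
\qquad \nu,\nu'\in K_R .
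\end{equation}

We call $\theta,\theta'\in[0,1]^{n+1}$ \emph{opposite} if
$|\theta-\theta'|_\infty=1$, that is, if they lie on opposite faces of
the cube. Dimension of a metric space means covering dimension.

\begin{lemma}[Lebesgue, see \cite{HW}]\label{lem:Leb}
A continuous map from $[0,1]^{n+1}$ to a metric space of dimension at
most $n$ takes the same value at two opposite points.
\end{lemma}

Indeed, otherwise the preimage of a fine cover of the image would be a
finite open cover of the cube, of multiplicity at most $n+1$, with no
member meeting two opposite faces. The covering theorem excludes this.

\begin{lemma}[McDiarmid \cite{McD}]\label{lem:McD}
Let $G$ be a function of finitely many independent random variables which
changes by at most $c_j$ when only the $j$th variable is changed. Then
$\mathbb{P}(|G-\E G|\ge\eta)\le2\exp(-2\eta^2/\sum_jc_j^2)$ for $\eta>0$.
\end{lemma}

\begin{lemma}[Rado \cite{Rado}]\label{lem:Rado}
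Let finitely many subsets of $\R^n$ be given such that, for each $q$, any
$q$ of them together span a space of dimension at least $q$. Then one can
choose a vector from each set so that the chosen vectors are linearly
independent.
\end{lemma}

\section{Summaries}\label{sec:sum}

We now formulate the problem precisely.

\begin{definition}\label{def:comp}
We say that $J:X\to\R$ is a \emph{composition functional with $n$
integrands} if
\begin{equation}\label{eq:rep}
J(u)=H(F(u)),\qquad F(u)=\int_\Omega f(t,u(t))\Delta t,
\end{equation}
where
\begin{itemize}
\item[(i)] $f:\Omega\times Y\to\R^n$ is measurable in $t$ and continuous
in $y$;
\item[(ii)] $\sup_{y\in Y_R}|f(\cdot,y)|$ is integrable for every $R$;
\item[(iii)] $H:F(X)\to\R$ is uniformly continuous on every $F(X_R)$.
\end{itemize}
\end{definition}

Under (i) and (ii) the map $F$ is bounded and uniformly continuous on
$X_R$. To see this, split $\Omega$ into the set where $|u-u'|\le\eps$ and
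its complement, whose measure is at most $\|u-u'\|_1/\eps$, and use
dominated convergence. Thus every composition functional is a criterion,
and (iii) holds for every continuous $H:\R^n\to\R$. Taking
$u=(x^\sigma,x^\Delta)$ in \eqref{eq:rep} gives \eqref{eq:comp}.

\begin{definition}\label{def:sum}
Let $\J$ be a family of functionals on $X_R$, let $S$ be an elementary
set, and let $\delta\ge0$. An \emph{$(n,\delta)$-summary} of $S$ for $\J$
on $X_R$ is a continuous map $m$ from $X_R$ to a metric space of
dimension at most $n$ such that
\begin{itemize}
\item[(i)] $m(u)$ depends only on the restriction of $u$ to $S$;
\item[(ii)] if $m(u)=m(u')$ and $u=u'$ outside $S$, then
$|J(u)-J(u')|\le\delta$ for all $J\in\J$.
\end{itemize}
The \emph{rank} of a criterion, or of a family of criteria, is the least
$n$ such that every elementary set has an $(n,0)$-summary on every $X_R$.
It is infinite if there is no such $n$.
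\end{definition}

\begin{example}\label{ex:easy}
On any time scale the functional \eqref{eq:rep} has rank at most $n$,
because $m(u)=\int_Sf(t,u(t))\Delta t$ is a summary. The criterion
\begin{equation}\label{eq:sup}
J_\infty(u)=\sup_{t\in\Omega}\mu(t)|u(t)|
\end{equation}
has rank at most one, with the non-additive summary
$\sup_{t\in S}\mu(t)|u(t)|$.
\end{example}

Given mixed processes $\alpha_0,\ldots,\alpha_n$ and
$\beta_0,\ldots,\beta_n$, we write
\begin{equation}\label{eq:gamma}
\gamma(\theta)=\frac1{n+1}\sum_{i=0}^n
\bigl((1-\theta_i)\alpha_i+\theta_i\beta_i\bigr),
\qquad\theta\in[0,1]^{n+1}.
\end{equation}
The next lemma is the only place where summaries are used. It turns a
coincidence of two summaries into an approximate invariance of $\Phi_k^J$
under a translation.

\begin{lemma}\label{lem:key}
Let $J_1,\ldots,J_L:X_R\to\R$ satisfy
\begin{equation}\label{eq:Ham}
|J_l(u)-J_l(u')|\le\Lambda\,\bigl|\{u\ne u'\}\bigr|,
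\end{equation}
and let every elementary set have an $(n,\delta)$-summary for this family
on $X_R$. Let $0<s<1$, and let $\alpha_i$, $\beta_i$ and
$\zeta_1,\ldots,\zeta_L$ be elements of $K_R$ that are constant on the
cells of $P_k$. Then there are opposite points $\theta,\theta'$ such
that, for all $l$,
\begin{equation}\label{eq:key}
\bigl|\Phi_k^{J_l}\bigl((1-s)\zeta_l+s\gamma(\theta)\bigr)
-\Phi_k^{J_l}\bigl((1-s)\zeta_l+s\gamma(\theta')\bigr)\bigr|
\le\delta+(6n+10)\Lambda\eta,
\end{equation}
where $\eta=\sqrt{(n+3)\kappa_k\log(2L/\kappa_k)}$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_k$ and
$\varphi_l(\theta)=\Phi_k^{J_l}((1-s)\zeta_l+s\gamma(\theta))$. For each
cell $I\in P_k$ make the following choices, all of them independent.
\begin{itemize}
\item Give $I$ the label $i\in\{0,\ldots,n\}$ with probability $s/(n+1)$
for each $i$, and no label with probability $1-s$.
\item Choose a threshold $\tau_I$ uniformly in $[0,1]$.
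\item Choose points $y_{I,i}$, $y'_{I,i}$ and $z_{I,l}$ according to the
values on $I$ of $\alpha_i$, $\beta_i$ and $\zeta_l$.
\end{itemize}
Let $S$ be the union of the labelled cells. Define $U_l^\theta$ to be
$z_{I,l}$ on a cell without label. On a cell with label $i$, let it be
$y_{I,i}$ if $\theta_i<\tau_I$ and $y'_{I,i}$ otherwise. For fixed $l$
and $\theta$, this is a $P_k$-sample of $(1-s)\zeta_l+s\gamma(\theta)$.

Let $q=\lceil1/\kappa\rceil$ and $\Gamma=\{0,1/q,\ldots,1\}^{n+1}$. For
$0\le p<q$ let $T_p$ be the total measure of the cells with
$\tau_I\in[p/q,(p+1)/q]$. Its mean is $1/q\le\kappa$. Since
$\sum_I|I|^2\le\kappa$, Lemma~\ref{lem:McD} shows that each of the
inequalities
\begin{equation}\label{eq:conc}
|J_l(U_l^\vartheta)-\varphi_l(\vartheta)|\le\Lambda\eta
\quad(l\le L,\ \vartheta\in\Gamma),\qquad
T_p\le\kappa+\eta\quad(p<q)
\end{equation}
fails with probability at most $2(2L/\kappa)^{-2(n+3)}$. There are at
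most $2L(3/\kappa)^{n+1}$ of them, so they all hold with probability at
least $3/4$. Fix an outcome for which they hold and the thresholds are
distinct.

We next make the dependence on $\theta$ continuous. On a cell $I$, any
two constants of $Y_R$ are joined by an $L^1$-continuous path of
$Y_R$-valued functions: use a segment if $Y$ is convex, and a moving point
of discontinuity if $h=0$. Take $\eps>0$ smaller than all distances
between thresholds. On each cell with label $i$, replace the jump from
$y_{I,i}$ to $y'_{I,i}$ by such a path, traversed for
$\theta_i\in[\tau_I,\tau_I+\eps]$. This gives processes
$\tilde U_l^\theta\in X_R$ that are continuous in $\theta$ and differ from
$U_l^\theta$ on at most $n+1$ cells.

Given $\theta$, round its coordinates down to obtain $\vartheta\in\Gamma$.
By \eqref{eq:conc}, $U_l^\theta$ and $U_l^\vartheta$ differ on a set of
measure at most $(n+1)(\kappa+\eta)$. Before the outcome was fixed, this
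set had expected measure at most $\kappa$, so
$|\varphi_l(\theta)-\varphi_l(\vartheta)|\le\Lambda\kappa$. As
$\kappa\le\eta$, we obtain
\begin{equation}\label{eq:unif}
|J_l(\tilde U_l^\theta)-\varphi_l(\theta)|
\le\Lambda\bigl((n+1)(2\kappa+\eta)+\eta+\kappa\bigr)
\le(3n+5)\Lambda\eta
\end{equation}
for all $l$ and all $\theta\in[0,1]^{n+1}$.

Let $m$ be an $(n,\delta)$-summary of $S$. On $S$ the process
$\tilde U_l^\theta$ does not depend on $l$, and therefore neither does the
map $\theta\mapsto m(\tilde U_l^\theta)$. By Lemma~\ref{lem:Leb} this map
identifies two opposite points $\theta,\theta'$. Outside $S$ the process
$\tilde U_l^\theta$ does not depend on $\theta$. Hence
$|J_l(\tilde U_l^\theta)-J_l(\tilde U_l^{\theta'})|\le\delta$ for all $l$,
and \eqref{eq:key} follows from \eqref{eq:unif}.
\end{proof}

\section{Exact representations}\label{sec:exact}

We state the main theorem for a family of criteria, so that it also
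covers a cost together with its isoperimetric constraints.

\begin{theorem}\label{thm:main}
Assume that $h=0$. Let $\J$ be a nonempty family of criteria and let
$n\ge0$ be an integer. The following conditions are equivalent:
\begin{itemize}
\item[(a)] all $J\in\J$ are composition functionals $H_J\circ F$ with the
same $n$ integrands;
\item[(b)] $\J$ has rank at most $n$;
\item[(c)] for every finite subfamily of $\J$, every $R$ and every
$\delta>0$, each elementary set has an $(n,\delta)$-summary on $X_R$.
\end{itemize}
Moreover, if $\J$ has finite rank $r$, then it has a representation with
$r$ integrands whose map $F$ is an affine function of the map $\tilde F$
of any other common representation of $\J$.
\end{theorem}

\begin{proof}
Example~\ref{ex:easy} shows that (a) implies (b), and (b) clearly implies
(c). Assume (c). Fix a free ultrafilter on $\mathbb{N}$, and for
$\nu\in K$ let $\Phi^J(\nu)$ be the limit of $\Phi^J_k(\nu)$ along it.
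Then $\Phi^J$ satisfies \eqref{eq:mod}, and $\Phi^J([u])=J(u)$ for step
functions $u$. We write $\Phi=(\Phi^J)_{J\in\J}$; limits and continuity of
$\Phi$ are understood componentwise.

Let $E$ be the linear span of $K-K$. Since $K$ is convex, each element of
$E$ is a positive multiple of an element of $K-K$. Let $V$ be the set of
$w\in E$ such that
\[
\Phi(\nu+\tau w)=\Phi(\nu)\quad\text{whenever $\tau\in\R$ and
$\nu,\ \nu+\tau w\in K$.}
\]
We show that $V$ is a subspace of codimension at most $n$, and that the
quotient map is given by integrals.

\smallskip
\emph{Step 1: exact translations.} Given $\alpha_i,\beta_i\in K$ and
$0<s<1$, we claim that there are opposite points $\theta,\theta'$ with
\begin{equation}\label{eq:exact}
\Phi\bigl((1-s)\zeta+s\gamma(\theta)\bigr)
=\Phi\bigl((1-s)\zeta+s\gamma(\theta')\bigr)
\quad\text{for all }\zeta\in K.
\end{equation}
Take $\eps>0$ and finitely many pairs $(J_l,\zeta_l)\in\J\times K$. Choose
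$R$ with $\alpha_i,\beta_i,\zeta_l\in K_R$. The functionals
\[
J_l^\Lambda(u)=\inf_{u'\in X_R}
\Bigl(J_l(u')+\Lambda\,\bigl|\{u\ne u'\}\bigr|\Bigr)
\]
satisfy \eqref{eq:Ham}. Since $J_l$ is bounded and uniformly continuous on
$X_R$, we have $J_l-\eps\le J_l^\Lambda\le J_l$ for large $\Lambda$. Then
an $(n,\eps)$-summary for the $J_l$ is an $(n,2\eps)$-summary for the
$J_l^\Lambda$.

Apply Lemma~\ref{lem:key} to the $J_l^\Lambda$ for all large $k$, and pass
to the limit along the ultrafilter, using $\kappa_k\to0$ and
\eqref{eq:mod}. We obtain opposite points for which the $J_l$-components
of the two sides of \eqref{eq:exact}, taken at $\zeta=\zeta_l$, differ by
at most $3\eps$. The pairs with this property form a closed subset of the
compact set of opposite pairs. As $\eps$ and the finite list vary, these
subsets have the finite intersection property. This proves the claim.

\smallskip
\emph{Step 2: $V$ is a subspace.} Only sums need to be checked. Let
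$w,w'\in V$ and $\nu,\nu+w+w'\in K$, and write $w=c(\beta-\alpha)$ with
$c>0$ and $\alpha,\beta\in K$. For $0<s<1$ and an integer $q\ge c/s$ put
\[
\nu^j=(1-s)\Bigl(\nu+\frac jq(w+w')\Bigr)+s\alpha\in K,\qquad 0\le j\le q.
\]
The point $\nu^j+\frac{1-s}{q}w$ is also in $K$, because it arises from
$\nu^j$ on replacing $\alpha$ by a point of the segment from $\alpha$ to
$\beta$. It differs from $\nu^j$ by a multiple of $w$, and from
$\nu^{j+1}$ by a multiple of $w'$. Hence $\Phi(\nu^0)=\Phi(\nu^q)$.
Letting $s\to0$ gives $\Phi(\nu)=\Phi(\nu+w+w')$. The same argument
applies to $\tau w$ and $\tau w'$, so $w+w'\in V$.

\smallskip
\emph{Step 3: $V$ has codimension at most $n$.} Let
$w_i=\beta_i-\alpha_i\in K-K$ for $0\le i\le n$. It suffices to find a
nontrivial combination of the $w_i$ in $V$. For each $s$ let
$\theta^s,\theta^s+c^s$ be opposite points given by Step~1. Along a
sequence $s\to0$ we have $c^s\to c$ with $|c|_\infty=1$. Put
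$w^s=\sum_ic_i^sw_i$ and $w=\sum_ic_iw_i$. By \eqref{eq:exact},
\begin{equation}\label{eq:shift}
\Phi\Bigl(\xi+\frac{s}{n+1}w^s\Bigr)=\Phi(\xi)
\quad\text{for all $\xi\in K$ with $\xi\ge s\gamma(\theta^s)$,}
\end{equation}
where inequalities between measures are meant for each $t$.

Suppose that $\nu,\nu+\tau w\in K$. Exchanging these points if necessary,
we may assume $\tau>0$. Let $\bar\gamma=\gamma(\frac12,\ldots,\frac12)$
and $0<\eps<1$. For $0\le p\le(1-\eps)\tau$ define
\begin{align*}
\xi(p)&=(1-\eps)\nu+\eps\bar\gamma+pw^s\\
&=(1-\eps)\Bigl(\nu+\frac{p}{1-\eps}w\Bigr)+\eps\bar\gamma+p(w^s-w).
\end{align*}
The first term on the last line is nonnegative. Also
$\sum_i(\alpha_i+\beta_i)=2(n+1)\bar\gamma$ and
$\gamma(\theta^s)\le2\bar\gamma$. Therefore
\[
\xi(p)-s\gamma(\theta^s)\ge
\bigl(\eps-2s-2(n+1)\tau|c^s-c|_\infty\bigr)\bar\gamma\ge0
\]
for all small $s$ in our sequence, uniformly in $p$. So \eqref{eq:shift}
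can be iterated. It gives $\Phi(\xi(0))=\Phi(\xi(p_s))$, where $p_s$ is
the largest multiple of $s/(n+1)$ not exceeding $(1-\eps)\tau$. All these
mixed processes have a common partition and a common finite support.
Letting $s\to0$ and then $\eps\to0$, we get $\Phi(\nu)=\Phi(\nu+\tau w)$.
Thus $w\in V$.

\smallskip
\emph{Step 4: the quotient map is uniformly continuous.} Let $r\le n$ be
the codimension of $V$. If $r=0$, all $J\in\J$ are constant and there is
nothing more to prove. Otherwise identify $E/V$ with $\R^r$, and let
$\ell(\nu)$ be the class of $\nu-[0]$. Then $\ell:K\to\R^r$ is affine, and
$\Phi=H\circ\ell$ for a map $H=(H_J)$ on the convex set $\ell(K)$.

The interior $G$ of $\ell(K)$ is nonempty, since $\ell(K)$ contains $0$
and spans $\R^r$. Each point of $G$ is interior to a simplex with vertices
in $\ell(K)$, and this simplex lifts affinely to $K$. Hence $H$ is
continuous on $G$. Furthermore,
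\begin{equation}\label{eq:nodir}
\text{if $H$ is constant on all segments in $G$ parallel to $e$, then
$e=0$.}
\end{equation}
Indeed, let $w\in E$ have class $e$, let $\nu,\nu+\tau w\in K$, and let
$\ell(\zeta)\in G$. For $0<s<1$ the images of $(1-s)\nu+s\zeta$ and
$(1-s)(\nu+\tau w)+s\zeta$ lie in $G$ and differ by a multiple of $e$. So
$\Phi$ agrees at these two points, and $s\to0$ shows that $w\in V$.

We first deduce that $\ell$ is bounded on $K_R$. Otherwise there are
$\nu^j\in K_R$ with $|\ell(\nu^j)|\to\infty$ and
$\ell(\nu^j)/|\ell(\nu^j)|\to e\neq0$. Let $z=\ell(\zeta)$ and $z+\tau e$
lie in $G$, with $\tau>0$, and put $s_j=\tau/|\ell(\nu^j)|$. The points
$(1-s_j)\zeta+s_j\nu^j$ stay in a fixed $K_{R'}$ and tend to $\zeta$ in
the distance $W$, while their images tend to $z+\tau e$. Hence
$H(z+\tau e)=H(z)$, contrary to \eqref{eq:nodir}.

Next, $\ell$ is uniformly continuous on $(K_R,W)$. Otherwise, by
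boundedness, there are $\nu^j,\xi^j\in K_R$ with $W(\nu^j,\xi^j)\to0$,
$\ell(\nu^j)\to p$ and $\ell(\xi^j)\to p+e$, where $e\ne0$. Let
$z=\ell(\zeta)\in G$, $0<s<1$ and $0\le\tau\le1$. Compare $\Phi$ at
$(1-s)\zeta+s\nu^j$ and at $(1-s)\zeta+s((1-\tau)\nu^j+\tau\xi^j)$. In the
limit we find
\[
H\bigl((1-s)z+sp\bigr)=H\bigl((1-s)z+s(p+\tau e)\bigr),
\]
because both arguments lie in $G$. Every point of $G$ can be written as
$(1-s)z+s(p+e/2)$ with $z\in G$ and $s$ small. So $H$ is locally constant
along the lines parallel to $e$, again contrary to \eqref{eq:nodir}.

Finally, each $H_J$ is uniformly continuous on the bounded set
$\ell(K_R)$. Suppose that $\nu^j,\xi^j\in K_R$ and that their images tend
to the same point $p$. Take $R'\ge R$ and $\zeta\in K_{R'}$ with
$\ell(\zeta)\in G$. The images of $(1-s)\nu^j+s\zeta$ and
$(1-s)\xi^j+s\zeta$ tend to a common point of $G$, at which $H$ is
continuous. By \eqref{eq:mod},
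\[
\limsup_j|\Phi^J(\nu^j)-\Phi^J(\xi^j)|\le2\omega_{R'}(2R's),
\]
and $s>0$ is arbitrary.

It follows that $F(u)=\ell([u])$ extends from step functions to a map
$F:X\to\R^r$ that is bounded and uniformly continuous on each $X_R$. On
$X_R$ the difference $|J(u)-J(u')|$ is bounded by a modulus of continuity
evaluated at $|F(u)-F(u')|$, first for step functions and then by density.
Thus $J=H_J\circ F$, with $H_J$ as in Definition~\ref{def:comp}(iii).

\smallskip
\emph{Step 5: $F$ is an integral.} This step is of a known type
\cite{BDM}; we include the short argument. Let $A_1,\ldots,A_q$ be
disjoint unions of cells of some $P_k$ and let $u=\sum_jy_j1_{A_j}$. Then
$[u]-[0]=\sum_j([y_j1_{A_j}]-[0])$, and so
\[
F\Bigl(\sum_jy_j1_{A_j}\Bigr)=\sum_jF(y_j1_{A_j}).
\]
By continuity this holds for all disjoint measurable sets $A_j$. In
particular $A\mapsto F(y1_A)$ is additive, and it tends to $0$ with $|A|$.
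Hence it is a measure with a density $f(\cdot,y)$, and we may take
$f(\cdot,0)=0$.

Let $D\subset Y$ be a countable set containing $0$, with $D\cap Y_R$ dense
in $Y_R$ for all $R$. For a component $f_i$ put
\[
o_{R,\eps}(t)=\sup\{f_i(t,y)-f_i(t,y'):
y,y'\in D\cap Y_R,\ |y-y'|\le\eps\}.
\]
From a finite list of such pairs choose, for each $t$, the first one with
the largest difference. This defines simple functions $u,u'\in X_R$ with
$\|u-u'\|_1\le\eps$. By monotone convergence,
\[
\int_\Omega o_{R,\eps}(t)\,dt\le
\sup\{|F(u)-F(u')|:u,u'\in X_R,\ \|u-u'\|_1\le\eps\}.
\]
The right side is finite and tends to $0$ with $\eps$. Therefore, for
almost all $t$, the function $f(t,\cdot)$ is uniformly continuous on each
$D\cap Y_R$. Redefine $f(t,\cdot)$ as its continuous extension from $D$ to
$Y$, and as $0$ for the exceptional $t$. On $Y_R$ we have the integrable
bound $|f_i(t,y)|\le o_{R,R}(t)$. The identity $F(u)=\int f(t,u(t))\,dt$
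holds for simple $D$-valued $u$, and by density on $X$. Adding $n-r$ zero
integrands, we obtain (a).

\smallskip
\emph{Step 6: minimality.} The space $V$ does not depend on $n$. By what
we have proved, its codimension $r$ equals the rank of $\J$. Let
$\tilde f$, $\tilde F$ give another common representation, and put
$\tilde\ell(\nu)=\int_\Omega\int_Y\tilde f(t,y)\,d\nu_t(y)\,dt$. If $U_k$
is a $P_k$-sample of $\nu\in K_R$, then
\[
\E|\tilde F(U_k)-\tilde\ell(\nu)|^2\le\sum_{I\in P_k}
\Bigl(\int_I\sup_{y\in Y_R}|\tilde f(t,y)|\,dt\Bigr)^2\longrightarrow0 .
\]
Each $J\in\J$ is a bounded, uniformly continuous function of $\tilde F$ on
$X_R$. So $\tilde\ell(\nu)=\tilde\ell(\nu')$ implies
$\Phi(\nu)=\Phi(\nu')$. Thus the kernel of $\tilde\ell$ in $E$ lies in
$V$, and $\ell$ is an affine function of $\tilde\ell$. The same relation
holds between $F$ and $\tilde F$.
\end{proof}

\begin{remark}
For $n=1$, Theorem~\ref{thm:main} gives an additive representation of the
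Debreu--Gorman type in which $H$ need not be monotone. For $Y=\{0,1\}$ it
characterizes, among uniformly continuous functions of a measurable set,
the continuous functions of $n$ absolutely continuous signed measures.
These are vector measure games in the sense of Aumann and Shapley
\cite{AS}, and mixed processes play the role of their ideal sets.
\end{remark}

\begin{corollary}\label{cor:closed}
Let $h=0$. If composition functionals with $n$ integrands converge to $J$
uniformly on every $X_R$, then $J$ is a composition functional with $n$
integrands.
\end{corollary}

\begin{proof}
The limit is a criterion. An $(n,0)$-summary for a functional within
$\delta/2$ of $J$ on $X_R$ is an $(n,\delta)$-summary for $J$. So (c)
holds.
\end{proof}

We now pass to functionals of a trajectory. Let $\T=\R$, and let $B$ be the
space of piecewise $C^1$ functions $x:[0,1)\to\R$. Here $x$ may jump at
finitely many points, and $x$ and $x'$ have finite one-sided limits.
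Identify $x$ with the process $(x,x')$, where $Y=\R^2$, and put
$B_R=B\cap X_R$. Summaries on $B_R$ are defined by writing $B_R$ for $X_R$
in Definition~\ref{def:sum}.

\begin{corollary}\label{cor:broken}
Let $\mathcal{L}:B\to\R$ be uniformly continuous on every $B_R$. Then
\[
\mathcal{L}[x]=H\left(\int_0^1f(t,x(t),x'(t))\,dt\right),\qquad x\in B,
\]
for some $H$ and $f=(f_1,\ldots,f_n)$ as in Definition~\ref{def:comp}, if
and only if every elementary set has an $(n,0)$-summary for $\mathcal{L}$
on every $B_R$.
\end{corollary}

\begin{proof}
Necessity follows from Example~\ref{ex:easy}. For sufficiency, note that a
constant $(y,v)$ with $|(y,v)|<R$ is a uniform limit of sawtooth
trajectories of slope $v$ near the level $y$. Hence the convex set $B_R$ is
dense in $X_R$, and $\mathcal{L}$ extends to a criterion $J$.

Fix $R$, $\eps>0$ and an elementary set $S$, with summary $m$ on $B_R$.
Cover the metric space $\{u|_S:u\in X_R\}$ by the open balls of radius
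$\eps$ centred at restrictions of elements of $B_R$. Averaging these
elements with a locally finite partition of unity gives a continuous map
$\pi:X_R\to B_R$. It depends only on $u|_S$ and satisfies
$\int_S|\pi(u)-u|\le\eps$.

Suppose that $u=u'$ outside $S$ and $m(\pi(u))=m(\pi(u'))$. Choose
$x\in B_R$ within $\eps$ of $u$, and replace both $\pi(u)$ and $\pi(u')$ by
$x$ outside $S$. The resulting elements of $B_R$ have the same value of
$\mathcal{L}$, and are within $2\eps$ of $u$ and $u'$ respectively. Thus
$m\circ\pi$ is an $(n,2\omega_R(2\eps))$-summary for $J$, and
Theorem~\ref{thm:main}(c) applies.
\end{proof}

For functionals of the velocity, finite rank can replace convexity in the
existence theory.

\begin{corollary}\label{cor:exist}
Let $\T=\R$, let $Y$ be compact, and let $J_0,\ldots,J_q$ be criteria of
finite rank. Consider the problem
\[
\begin{gathered}
\text{minimize}\quad J_0(x'),\\
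x(0)=x_0,\quad x(1)=x_1,\quad J_l(x')=k_l\quad(l=1,\ldots,q),
\end{gathered}
\]
over Lipschitz $x$ with $x'(t)\in Y$ almost everywhere. If there is an
admissible function, then there is a minimizer.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $J_l=H_l\circ F^l$. The integral of an
integrably bounded measurable map with compact values in a Euclidean space
is compact \cite{Aumann}. Together with measurable selection, this shows
that $\{(F^0(u),\ldots,F^q(u),\int u):u\in X\}$ is compact. The constraints
define a nonempty closed subset of this set, on which $H_0$ attains its
minimum.
\end{proof}

\begin{example}
Take $\T=\R$, $Y=\R$ and the product
\[
J(u)=\left(\int_0^1u^2(t)\,dt\right)\left(\int_0^1tu(t)\,dt\right),
\]
which is considered in \cite{MT} with $u=x^\Delta$. The two integrals fill
the set $z_1\ge3z_2^2$. On this set $z_1z_2$ is not a function of one
linear form, since its gradient has no fixed direction. By the last
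assertion of Theorem~\ref{thm:main}, $J$ has rank exactly two.
\end{example}

\begin{example}
Take $\T=\R$, $Y=[0,1]$ and
$J(u)=\int_0^1\int_0^1|u(t)-u(t')|\,dt\,dt'$. If $\nu$ does not depend on
time and has distribution function $g$, then
$\Phi^J(\nu)=2\int_0^1g(1-g)\,dy$. This is strictly concave in $\nu$. So
$V$ contains no nonzero time-independent direction, and these directions
form an infinite-dimensional space. By Step~3, $J$ has infinite rank.
\end{example}

We turn to time scales with right-scattered points. The following lemma is
known when all the $\phi_j$ are equal \cite{Wagstaff}. Its proof uses the
fact that a sum of curves with independent chords has interior points; see
\cite{BJJ}.

\begin{lemma}\label{lem:max}
Let $c_0>0$ and let $\phi_1,\ldots,\phi_N:[0,c_0]\to\R^n$ be continuous. If
$\max_jr_j$ is a function of $\sum_j\phi_j(r_j)$ on $[0,c_0]^N$, then
$n\ge N$.
\end{lemma}

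\begin{proof}
We may assume that $\phi_j(0)=0$. After decreasing $c_0$, the span $E_j$ of
$\phi_j([0,c])$ is the same for all $0<c\le c_0$. Suppose that $N>n$, and
take a minimal set of indices $T$ for which $E_T=\sum_{j\in T}E_j$ has
dimension less than $\#T$. Fix $i\in T$ and let $T'=T\setminus\{i\}$. By
minimality and Lemma~\ref{lem:Rado}, there are $c_j\in(0,c_0/2]$,
$j\in T'$, such that the vectors $\phi_j(c_j)$ are independent. They form a
basis of $E_T$.

Extend $\phi_j|_{[0,c_j]}$ to $\psi_j:\R\to E_T$ by
$\psi_j(r+c_j)=\psi_j(r)+\phi_j(c_j)$. The map
$(r_j)\mapsto\sum_{j\in T'}\psi_j(r_j)$ is a bounded continuous
perturbation of a linear isomorphism, so it is onto $E_T$ by Brouwer's
theorem. Hence countably many translates of the compact set
$Q=\sum_{j\in T'}\phi_j([0,c_j])$ cover $E_T$. By Baire's theorem, $Q-Q$ is
a neighbourhood of $0$ in $E_T$. This is also true when $T'$ is empty and
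$E_T=Q=\{0\}$.

For some $c\in(c_0/2,c_0)$ we therefore have $\phi_i(c_0)+p=\phi_i(c)+p'$
with $p,p'\in Q$. The two sides correspond to the maxima $c_0$ and $c$, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:scattered}
Let $Y$ be convex with more than one point, and let $N\le\infty$ be the
number of right-scattered points in $\Omega$.
\begin{itemize}
\item[(i)] If $N$ is finite, every criterion of finite rank $n$ is a
composition functional with $n+Nd$ integrands.
\item[(ii)] The criterion \eqref{eq:sup}, of rank at most one, is not a
composition functional with fewer than $N$ integrands.
\end{itemize}
Consequently, the criteria of finite rank coincide with the composition
functionals if and only if $N$ is finite.
\end{theorem}

\begin{proof}
(i) Let $t_1,\ldots,t_N$ be the right-scattered points. The rest $\Omega_0$
of $\Omega$ is a finite union of half-open real intervals. For $p\in Y^N$
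and a process $v$ on $\Omega_0$, let $J_p(v)$ be the value of $J$ at the
process equal to $v$ on $\Omega_0$ and to $p_j$ at $t_j$. If $\Omega_0$ is
nonempty, place its intervals end to end and rescale. The family $\{J_p\}$
then satisfies condition (c) of Theorem~\ref{thm:main}, so
$J_p=H_p\circ F$ with $n$ common integrands. If $\Omega_0$ is empty, put
$F=0$.

Thus $J$ is a function of $F(v)$ and of the $Nd$ coordinates of $p$. The
latter are integrals, since
$u(t_j)=\mu(t_j)^{-1}\int_{\{t_j\}}u\,\Delta t$. It remains to check
Definition~\ref{def:comp}(iii). Consider sequences in $X_R$ with
$F(v_k)-F(v'_k)\to0$ and $p_k-p'_k\to0$. Passing to a subsequence, we may
assume that $p_k\to p$. Uniform continuity of $J$ allows us to replace
$p_k$ and $p_k'$ by $p$, and $J_p(v_k)-J_p(v_k')\to0$ by uniform continuity
of $H_p$.

(ii) Take finitely many right-scattered points $t_j$ and
$e\in Y\setminus\{0\}$. For small $r_j\ge0$ let
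$u(t_j)=r_je/(\mu(t_j)|e|)$, and $u=0$ elsewhere. Then
$J_\infty(u)=\max_jr_j$, while any $F$ as in \eqref{eq:rep} has the form
$F(0)+\sum_j\phi_j(r_j)$ with continuous $\phi_j$. Now apply
Lemma~\ref{lem:max}.
\end{proof}

\begin{example}\label{ex:max}
The jumps in Corollary~\ref{cor:broken} cannot be omitted. On continuous
piecewise $C^1$ trajectories let $\mathcal{L}[x]=\sup_t|x(t)|$. Since
$\sup|x|\le\int_0^1(|x|+|x'|)\,dt$, this functional is Lipschitz there, and
$\sup_{t\in S}|x(t)|$ is a continuous one-dimensional summary of $S$. Take
$x=\sum_{j=1}^Nr_j\psi_j$, where the $\psi_j$ are smooth bumps of height
one with disjoint supports. By Lemma~\ref{lem:max}, a representation of
$\mathcal{L}$ needs at least $N$ integrands. As $N$ is arbitrary, there is
none.
\end{example}

\section{Approximate representations}\label{sec:approx}

By Theorem~\ref{thm:scattered}, exact representations may need more and
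more integrals as a grid is refined. We now show that this does not happen
when a small error is allowed. In this section the time scale is arbitrary,
and we make the following assumptions:
\begin{itemize}
\item[(i)] $Y$ is compact and convex, with diameter at most $1$;
\item[(ii)] $|J(u)-J(u')|\le\|u-u'\|_1$ for all $u,u'\in X$;
\item[(iii)] every elementary set has an $(n,\delta)$-summary for $J$ on
$X=X_1$, where $\delta\ge0$.
\end{itemize}
Other diameters and Lipschitz constants are reduced to these by scaling.

\begin{theorem}\label{thm:approx}
Under assumptions {\rm(i)--(iii)} there is a composition functional
$H\circ F$ with $n$ integrands such that
\begin{equation}\label{eq:rate}
\sup_{u\in X}|J(u)-H(F(u))|\le
C\left(\delta+\sqrt{h\log(2/h)}\right)^{1/(d+3)} .
\end{equation}
The constant $C$ depends only on $n$ and $d$, and the square root is read
as $0$ when $h=0$. Moreover, each $f_i(t,\cdot)$ is $1$-Lipschitz, and $H$
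is defined on $\R^n$ with $|H(z)-H(z')|\le\sum_i|z_i-z_i'|$.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants depending only on $n$ and $d$. Fix $k$, write
$\kappa=\kappa_k$ and $\Phi=\Phi^J_k$, and define $\eps>0$ by
\[
\eps^{d+3}=\delta+\sqrt{\kappa\log(2/\kappa)} .
\]
We construct $f_1,\ldots,f_n$, which are $1$-Lipschitz in $y$ and vanish at
$y=0$, such that
\begin{equation}\label{eq:goal}
|J(u)-J(u')|\le\sum_{i=1}^n|F_i(u)-F_i(u')|+C\eps
\end{equation}
for all $u,u'\in X$ that are constant on the cells of $P_k$. If $\eps\ge1$,
take $f=0$. So let $\eps<1$.

Let $Y^0$ be a maximal $\eps$-separated subset of $Y$. It has
$M\le(3/\eps)^d$ points. By rounding values to $Y^0$, it is enough to prove
\eqref{eq:goal} on the finite set $X^0$ of $Y^0$-valued functions that are
constant on the cells of $P_k$. Let $K^0$ be the corresponding set of mixed
processes, a finite product of simplices. Put
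\[
\lambda=\frac{\eps}{2M},\qquad s=\eps\lambda,\qquad
\langle g,w\rangle=\int_\Omega\sum_{y\in Y^0}g(t,y)w(t,y)\,\Delta t,
\qquad\|w\|^2=\langle w,w\rangle,
\]
where a measure on $Y^0$ is identified with its weights.

Let $U$ be a $P_k$-sample of $\nu\in K^0$, and let $U^{I,y}$ be $U$ with
its value on the cell $I$ replaced by $y$. Define
\[
g_\nu(t,y)=\frac1{|I|}\,\E\bigl(J(U^{I,y})-J(U^{I,0})\bigr),
\qquad t\in I,\ y\in Y.
\]
This function is $1$-Lipschitz in $y$ and vanishes at $y=0$. The derivative
of the polynomial $\Phi$ at $\nu$ in a direction $w\in K^0-K^0$ is
$\langle g_\nu,w\rangle$. Call $\nu\in K^0$ \emph{good} if all its weights
are at least $\lambda$ and
\begin{equation}\label{eq:good}
\Phi(\nu+w)\le\Phi(\nu)+\langle g_\nu,w\rangle+\frac{\|w\|^2}{2\lambda}
\quad\text{whenever }\nu+w\in K^0 .
\end{equation}
The good points form a compact set. Our integrands will be the functions
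$g_\nu$ at suitably chosen good points.

\smallskip
\emph{Step 1: good points control $J$.} We use the sup-convolution (cf.\
\cite{LL})
\[
\Psi(\xi)=\max_{\nu\in K^0}
\Bigl(\Phi(\nu)-\frac{\|\nu-\xi\|^2}{2\lambda}\Bigr).
\]
Suppose that all weights of $\xi\in K^0$ are at least $2\lambda$. Let $\nu$
be a maximizer and put $e=\nu-\xi$. On a cell where $e\ne0$, let $y$ and
$y'$ be points where $e$ is largest and smallest, so that
$e(t,y)>0>e(t,y')$. Mass of $\nu$ can be moved from $y$ to $y'$. Maximality
therefore gives
\[
e(t,y)-e(t,y')\le\lambda\bigl(g_\nu(t,y)-g_\nu(t,y')\bigr)\le\lambda .
\]
Thus $|e|\le\lambda$ everywhere. It follows that the weights of $\nu$ are
at least $\lambda$, and that $0\le\Psi(\xi)-\Phi(\xi)\le M\lambda\le\eps$.
Since $\nu$ is a relative interior point,
$\langle g_\nu,w\rangle=\langle e,w\rangle/\lambda$ for all
$w\in K^0-K^0$. Expanding the square now shows that $\nu$ is good, and that
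\[
\Psi(\xi+w)\ge\Psi(\xi)+\langle g_\nu,w\rangle-\frac{\|w\|^2}{2\lambda}.
\]

For $u\in X^0$ let $\xi_u$ be $(1-\eps)[u]$ plus $\eps$ times the uniform
distribution on $Y^0$. Its weights are at least $2\lambda$, and
$|\Psi(\xi_u)-J(u)|\le2\eps$. Sum the last displayed inequality over finer
and finer subdivisions of the segment from $\xi_u$ to $\xi_{u'}$, in both
directions. The quadratic terms disappear in the limit, and we obtain
\begin{equation}\label{eq:mvt}
|J(u')-J(u)|\le4\eps+\max_{\nu\text{ good}}
\bigl|\langle g_\nu,[u']-[u]\rangle\bigr| .
\end{equation}

\smallskip
\emph{Step 2: any $n+1$ good gradients are nearly dependent.} Consider the
array
\[
A(\nu;u,u')=\langle g_\nu,[u']-[u]\rangle,
\]
whose rows are indexed by good points and whose columns are indexed by
pairs in $X^0$. We claim that for each $(n+1)\times(n+1)$ submatrix $A_1$
there is a vector $c$ with
\begin{equation}\label{eq:sing}
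|c|_\infty=1,\qquad|A_1c|_\infty\le C\eps .
\end{equation}
Let the rows be $\nu^0,\ldots,\nu^n$ and the columns be $(u_j,u_j')$.
Define $\gamma$ by \eqref{eq:gamma} with $\alpha_j=[u_j]$ and
$\beta_j=[u'_j]$, and let $\Gamma$ be the grid from the proof of
Lemma~\ref{lem:key}. Since $s\le\lambda$, the points
\[
\zeta_{i,\vartheta}=\frac{\nu^i-s\gamma(\vartheta)}{1-s},
\qquad0\le i\le n,\quad\vartheta\in\Gamma,
\]
belong to $K^0$. Apply Lemma~\ref{lem:key} to them, with all $J_l=J$ and
$\Lambda=1$. Here $L\le(n+1)(3/\kappa)^{n+1}$, so the right side of
\eqref{eq:key} is at most $C\eps^{d+3}$. Let $\theta,\theta'$ be the
resulting points, and put
\[
c=\theta'-\theta,\qquad
w=s\bigl(\gamma(\theta')-\gamma(\theta)\bigr)
=\frac s{n+1}\sum_jc_j\bigl([u_j']-[u_j]\bigr).
\]
Then $\nu^i\pm w\in K^0$ and $\|w\|^2\le2s^2$.

Use \eqref{eq:key} with a grid point $\vartheta$ within $\kappa$ of
$\theta$. The two arguments of $\Phi$ are then within $W$-distance $\kappa$
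of $\nu^i$ and $\nu^i+w$. With $\vartheta$ within $\kappa$ of $\theta'$,
they are equally close to $\nu^i-w$ and $\nu^i$. As
$\kappa\le2\eps^{d+3}$, we get
\[
|\Phi(\nu^i\pm w)-\Phi(\nu^i)|\le C\eps^{d+3}.
\]
By \eqref{eq:good} for both signs,
$|\langle g_{\nu^i},w\rangle|\le C\eps^{d+3}+s^2/\lambda$. Divide by
$s/(n+1)$. Since $\eps^{d+3}/s=2M\eps^{d+1}\le2\cdot3^d\eps$ and
$s/\lambda=\eps$, this yields \eqref{eq:sing}.

\smallskip
\emph{Step 3: choice of the integrands.} We use the maximal volume
principle \cite{GT}. Let $r$ be the smaller of $n$ and the rank of the
array $A$. Choose an $r\times r$ submatrix $A_0$ with the largest value of
$|\det A_0|$, the empty determinant being $1$. Let $\nu^1,\ldots,\nu^r$ be
its rows. Put $f_i=g_{\nu^i}$ for $i\le r$, and $f_i=0$ for $i>r$.

On the columns of $A_0$, any row $\nu$ is a combination of the rows $\nu^i$
with coefficients $a_i$. Cramer's rule and maximality give $|a_i|\le1$. For
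an arbitrary column consider the remainder
\[
e=A(\nu;u,u')-\sum_{i=1}^ra_i\bigl(F_i(u')-F_i(u)\bigr).
\]
It equals $\det A_1/\det A_0$, where $A_1$ is $A_0$ bordered by this row
and column. If $e\ne0$, then $r=n$. By maximality, all entries of
$A_1^{-1}$ then have modulus at most $1/|e|$, and \eqref{eq:sing} gives
$1\le(n+1)C\eps/|e|$. So $|e|\le C\eps$ in all cases. Together with
\eqref{eq:mvt}, this proves \eqref{eq:goal}.

\smallskip
\emph{Step 4: passage to the limit.} Let $f^k$ and $\eps_k$ be the objects
obtained from $P_k$, and let $D$ be a countable dense subset of $Y$. Along
a subsequence, $f^k(\cdot,y)$ converges weakly$^*$ in $L^\infty$ for every
$y\in D$. For almost all $t$ the limits $f_i(t,\cdot)$ are bounded by $1$
and are $1$-Lipschitz on $D$, so they extend to $Y$. We put $f=0$ at the
remaining $t$. Inequality \eqref{eq:goal} passes to the limit for
$D$-valued step functions, and by density it holds on all of $X$, with
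\[
\eps=\lim_k\eps_k=\bigl(\delta+\sqrt{h\log(2/h)}\bigr)^{1/(d+3)}.
\]
Finally, set
\[
H(z)=\inf_{u\in X}\Bigl(J(u)+\sum_i|z_i-F_i(u)|\Bigr).
\]
Then $H$ has the stated Lipschitz property, and \eqref{eq:goal} gives
$J-C\eps\le H\circ F\le J$.
\end{proof}

\begin{remark}
Conversely, if $J$ is within $\eps$ of a composition functional with $n$
integrands, then every elementary set has an $(n,2\eps)$-summary. For
$h=\delta=0$, Theorem~\ref{thm:approx} shows that under (i) and (ii) the
exact representation can be chosen with Lipschitz $H$ and $f(t,\cdot)$.
\end{remark}

\begin{corollary}\label{cor:poly}
Assume {\rm(i)--(iii)} with $d=2$, and let $\eps$ exceed the right side of
\eqref{eq:rate}. Then there is a functional $\mathcal{L}$ of the form
\eqref{eq:comp}, with polynomial $H,f_1,\ldots,f_n$, such that
\[
|J(x^\sigma,x^\Delta)-\mathcal{L}[x]|\le\eps
\]
for all $x\in C^1_{rd}$ with $(x^\sigma,x^\Delta)\in X$. A minimizer of
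$\mathcal{L}$ over any class of such trajectories minimizes $J$ over that
class to within $2\eps$.
\end{corollary}

\begin{proof}
Polynomials in $(t,y)$ are dense in $L^1(\Omega;C(Y))$. Use them to
approximate the $f_i$ of Theorem~\ref{thm:approx}, and then approximate $H$
uniformly on a ball containing the new values of $F$. The last assertion
follows from the uniform bound.
\end{proof}

The functional $\mathcal{L}$ of Corollary~\ref{cor:poly} satisfies the
hypotheses of \cite{MT}, so its weak local extremizers obey the
Euler--Lagrange equation obtained there.

\begin{example}
The dependence on $h$ in \eqref{eq:rate} cannot be removed. Buck
\cite{Buck} proved that the functions $H(\phi_1(y_1)+\phi_2(y_2))$, with
continuous real $H$, $\phi_1$, $\phi_2$, are nowhere dense in
$C([0,1]^2)$. Hence there is a function $\psi$, which is $1$-Lipschitz in
each variable, at a distance $c>0$ from all of them. Take
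$\T=h\mathbb{Z}$ with $1/h\ge2$ an integer, $Y=[0,1]$, and
\[
J(u)=h\,\psi(u(0),u(h)).
\]
This criterion satisfies (ii) and has rank one. Indeed, a set containing
exactly one of the points $0$, $h$ is summarized by the value of $u$ there,
a set containing both by $J$ itself, and any other set by a constant. The
distance from $J$ to the composition functionals with one integrand is at
least $ch$. Thus for $n=d=1$ and $\delta=0$ the worst error on these grids
lies between $ch$ and $C(h\log(2/h))^{1/8}$. We do not know its exact
order.
\end{example}

\end{document}
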